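\documentclass[12pt]{iopart}

\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand\av[1]{\langle #1 \rangle}

\begin{document}

\title{Palette-colouring: the computational threshold for counting and sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A palette-colouring, or domatic partition, gives each vertex of a graph one of $q$ colours, so that every vertex finds all the colours among itself and its neighbours. On $d$-regular graphs of large degree, such colourings exist up to $q\approx d/\ln d$. We show that counting and sampling them become intractable at half this value. For fixed $d$ and $q$ with $d/q\geq 2\ln d+2\ln\ln d+C_0$, where $C_0$ is an absolute constant, both tasks can be performed approximately, in polynomial time, on every $d$-regular graph. For $C_0\leq d/q\leq 2\ln d-C_0$, neither can, unless $\mathrm{NP}=\mathrm{RP}$. The algorithms follow from a new counting local lemma for systems of clauses, whose condition involves only the violation probability and the number of clauses per literal. We also prove that, for $q\geq3$ and $d/q\geq\ln d+\ln\ln d+C_0$, belief propagation with pairwise messages converges from uniform initial conditions, and gives the asymptotically exact entropy on every locally tree-like sequence of $d$-regular graphs. To leading order, this covers the whole satisfiable phase of random regular graphs.
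\end{abstract}

\maketitle

\section{Introduction}

Computing the entropy of a constraint satisfaction problem, that is, the logarithm of its number of solutions, can be much harder than finding one solution. For a few models the point at which this happens is known. The standard example is the hard-core gas on graphs of bounded degree, whose partition function can be approximated efficiently below a critical fugacity but not above it~\cite{Weitz,Sly}. Much less is known when each constraint couples many variables.

Palette-colouring is a problem of the latter kind. It asks for a colouring of a graph in which each vertex sees all $q$ colours in its closed neighbourhood, and it entered statistical physics as a model of distributed data storage~\cite{BMS,WS}. In graph theory its solutions are called domatic partitions~\cite{CH}. Feige, Halld\'orsson, Kortsarz and Srinivasan~\cite{FHKS} proved that every $d$-regular graph has one with $q=(1-o(1))\,d/\ln d$ colours, and their argument is made constructive by the Moser--Tardos algorithm~\cite{MT}. Random regular graphs show that this value of $q$ is asymptotically the best possible~\cite{AW}.

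Pelizzola, Pretti and van Mourik~\cite{PPM} derived the Belief Propagation (BP) equations of the problem, with messages that depend on pairs of colours. They used them to estimate marginals and to compute the entropy of random graph ensembles under the assumption of replica symmetry. They also observed numerically that a few iterations are enough to guide a search for solutions. Their work raises two questions: when does BP give the true entropy, and when can the entropy be computed by any efficient method, if the graph has short loops?

The general tools for the second question are the counting versions of the Lov\'asz local lemma, which go back to Moitra~\cite{Moitra}. Liu, Wang, Yin, Zhang and Zhou~\cite{LWYZZ} recently obtained counting and sampling algorithms under the condition $4\rme p(D_{\rm dep}+1)^2\leq1$, where $p$ bounds the violation probability of a constraint and $D_{\rm dep}$ bounds the number of constraints sharing a variable with it. Other samplers and asymmetric conditions are given in~\cite{Achlioptas,JMP}. This condition is optimal, up to a constant, over all constraint satisfaction problems. For palette-colouring, however, $p\approx q\rme^{-d/q}$ and $D_{\rm dep}$ can be $d^2$, so it only reaches $q\approx d/(5\ln d)$. The results known for counting single dominating sets~\cite{BGGGS,HSZ} concern monotone Boolean constraints and do not apply to partitions.

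In this paper we show that the threshold on $d$-regular graphs is $q=(1+o(1))\,d/(2\ln d)$. Below it we give polynomial-time algorithms for approximate counting and sampling. Between it and $d/\ln d$ we prove that both tasks are hard. The main step is a local lemma in which the dependency degree is replaced by the number of constraints that one variable can satisfy with one colour. Two constraints that share a vertex but concern different colours are nearly independent, and our argument makes use of this. The same argument answers the first question. On locally tree-like $d$-regular graphs, the entropy given by the equations of~\cite{PPM} is asymptotically exact for $3\leq q\leq(1-o(1))\,d/\ln d$.

Let us note which ideas come from earlier work. Our expansion is a linear recursion of Kirkwood--Salsburg type~\cite{Ruelle}. It leaves unexpanded the constraints that overlap strongly with a violated one, a device modelled on the 2-tree expansion of~\cite{LWYZZ}. That expansion relies on exact independence, which we replace by an identity that exchanges the colour of one variable. The sampler inserts constraints one at a time, as in~\cite{LWYZZ,Achlioptas}, walks on near-solutions, as in~\cite{JS}, and is analysed by a weak Poincar\'e inequality, in the spirit of~\cite{HMRW}. The hardness proof combines the block construction of~\cite{BGGGS,GGW} with the blow-up argument of Luby and Vigoda~\cite{LV}.

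\section{Statement of the problem and main results}
\label{sec:results}

Let $G$ be a simple graph on $N$ vertices, with degrees between $\delta$ and $\Delta\geq2$. Each vertex $i$ has a colour $x_i\in\{1,\dots,q\}$, where $q\geq2$, and a set of neighbours $\partial i$. Following~\cite{PPM}, let $\eta(x_i,x_{\partial i})$ be the number of colours absent from $\{i\}\cup\partial i$, and let $E=\sum_i\eta(x_i,x_{\partial i})$. We write $\av{\cdot}$ for the average over independent uniform colours, and put
\begin{equation}
  Z=Z(z)=\av{z^E},\qquad z=\rme^{-\beta},
\end{equation}
with $0^0=1$. The number of palette-colourings is $q^NZ(0)$.

It is convenient to work in a more general setting. A {\em literal} is a pair $(i,c)$, and it is true if $x_i=c$. For a set $X$ of literals, let $\chi_X$ be the indicator that all of them are false, and define the {\em mass}
\begin{equation}
  \omega(X)=|X|\ln\frac{q}{q-1},
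  \qquad\mbox{so that}\qquad
  \frac{|X|}{q}\leq\omega(X)\leq\frac{2|X|}{q}.
\end{equation}
A {\em clause} is a set $K$ of literals with at most one literal on each variable. It is violated if $\chi_K=1$, which happens with probability $\rme^{-\omega(K)}$. A {\em $(D,L)$-system} is a finite family of clauses on $N$ variables, with repetitions allowed, in which each clause has mass at least $L$ and each literal belongs to at most $D$ clauses. Its energy is $E=\sum_K\chi_K$, and $Z$ is defined as above. Palette-colouring is the system of clauses
\begin{equation}
  K_{j,c}=\{(i,c):i\in\{j\}\cup\partial j\},
  \qquad D=\Delta+1,\qquad L=\frac{\delta+1}{q}.
  \label{eq:palette}
\end{equation}
We call $j$ the centre of $K_{j,c}$.

\begin{theorem}
\label{thm:easy}
Let $D,L\geq1$ satisfy
\begin{equation}
  \rme^L\geq2000\,(DL)^2.
  \label{eq:strong}
\end{equation}
Then every $(D,L)$-system has $Z(z)\neq0$ for all complex $|z|\leq1$. Moreover, if $q$, $D$, $L$ and a bound on the clause sizes are fixed, the following tasks can be performed in time polynomial in $N/\varepsilon$:

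(i) computing the number of solutions within a factor $1\pm\varepsilon$, deterministically;

(ii) sampling within total variation distance $\varepsilon$ of the uniform distribution on solutions.

In particular, this applies to palette-colouring, for fixed $q,\delta,\Delta$, whenever
\begin{equation}
  \frac{\delta+1}{q}\geq2\ln(\Delta+1)+2\ln\ln(\Delta+1)+14.
  \label{eq:strong-graph}
\end{equation}
\end{theorem}

The last assertion holds because $\rme^L/L^2$ increases for $L\geq2$, the right-hand side of \eref{eq:strong-graph} is at most $18\ln D$, and $\rme^{14}>2000\cdot18^2$. The theorem also covers the variant with open neighbourhoods, and polychromatic colourings of hypergraphs. The next result shows that the leading term of \eref{eq:strong-graph} is exact.

\begin{theorem}
\label{thm:hard}
There is an absolute constant $C_0$ with the following property. Fix integers $d,q$ such that
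\begin{equation}
  C_0\leq d/q\leq2\ln d-C_0.
  \label{eq:hard}
\end{equation}
Then, for some $\xi>0$, it is NP-hard to approximate the number of palette-colourings of a $d$-regular graph within a factor $\rme^{\xi N}$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples them within total variation distance $1/2$ of uniform. Both statements hold for graphs guaranteed to have a palette-colouring.
\end{theorem}

We now recall the BP equations of~\cite{PPM}. The messages are probability distributions on pairs of colours. We start from uniform messages and update all of them in parallel by
\begin{equation}
  m_{i\to j}(x_i,x_j)\propto\sum_{x_{\partial i\setminus j}}
  z^{\eta(x_i,x_{\partial i})}\prod_{k\in\partial i\setminus j}m_{k\to i}(x_k,x_i).
  \label{eq:bp}
\end{equation}
The cluster distributions and the Bethe partition function are
\begin{eqnarray}
  p_{i,\partial i}(x_i,x_{\partial i})=\frac{1}{Z_i}\,z^{\eta(x_i,x_{\partial i})}
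  \prod_{j\in\partial i}m_{j\to i}(x_j,x_i),
  \label{eq:cluster}\\
  Z_{\rm B}=\prod_iZ_i\prod_{\{i,j\}}Z_{ij}^{-1},\qquad
  Z_{ij}=\sum_{x_i,x_j}m_{i\to j}(x_i,x_j)\,m_{j\to i}(x_j,x_i),
\end{eqnarray}
where $Z_i$ normalises \eref{eq:cluster} and $\{i,j\}$ runs over the edges.

A sequence of graphs is {\em locally tree-like} if, for every $r$, the fraction of vertices whose ball of radius $r$ induces a tree tends to $1$. A vertex set $X$ is {\em sparse} if it spans at most $21|X|/20$ edges.

\begin{theorem}
\label{thm:bp}
Fix $q\geq3$, $\delta$ and $\Delta$ such that
\begin{equation}
  \frac{\delta+1}{q}\geq\ln(\Delta+1)+\ln\ln(\Delta+1)+14.
  \label{eq:weak-graph}
\end{equation}
The following statements hold for graphs with degrees between $\delta$ and $\Delta$, the first three uniformly in $z\in[0,1]$.

(i) On every such graph, BP converges to a fixed point, with error $O(2^{-r/4})$ after $r$ iterations.

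(ii) If the ball of radius $r$ around $i$ induces a tree, then $p_{i,\partial i}$ at this fixed point is within $O(2^{-r/4})$ of the marginal of the Boltzmann distribution.

(iii) Along every locally tree-like sequence, $N^{-1}[\ln(q^NZ)-\ln Z_{\rm B}]\to0$, where $Z_{\rm B}$ is evaluated at this fixed point.

(iv) For every fixed $\zeta>0$, both tasks of theorem~\ref{thm:easy} can be performed in time polynomial in $N/\varepsilon$ on the graphs in which all sets of at most $\zeta N$ vertices are sparse.
\end{theorem}

The leading term of \eref{eq:weak-graph} cannot be lowered. Indeed, for $d/q\leq(1-\varepsilon)\ln d$ and large $d$, a random $d$-regular graph has, with high probability, no dominating set of size at most $N/q$~\cite{AW}, and hence no palette-colouring.

\section{Local expansion}
\label{sec:expansion}

In this section we state the expansion on which all three theorems rest. For a family $S$ of {\em suspended} clauses, put
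\begin{equation}
  w_K=1-(1-z)\chi_K,\qquad W_S=\prod_{K\notin S}w_K,\qquad W=W_\emptyset,
\end{equation}
so that $Z=\av{W}$. Given a function $g$ of the colours, let $g^{i,y}$ be obtained by setting $x_i=y$, and let $\av{g}_i=q^{-1}\sum_yg^{i,y}$. We use two elementary identities.

The first one averages a variable out of $g$. Fix a literal $(i,y)$, let $K_1,\dots,K_n$ be the clauses outside $S$ that contain it, and put $S_s=S\cup\{K_1,\dots,K_s\}$. Telescoping gives
\[
  W_S=W_{S_n}+(z-1)\sum_{s=1}^n\chi_{K_s}W_{S_s}.
\]
Now $W_{S_n}$ is the weight of the configuration in which $i$ carries both colours $x_i$ and $y$. It is therefore invariant under the exchange of $x_i$ and $y$. Multiply by $(g-g^{i,y})\varphi$, where $\varphi$ is any function, and average over $x$ and $y$. Making the exchange in the term $g^{i,y}\varphi W_{S_n}$, we obtain
\begin{eqnarray}
  \av{(g-\av{g}_i)W_S\,\varphi}
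  &=&\frac{z-1}{q}\sum_y\sum_{s=1}^n\av{\chi_{K_s}(g-g^{i,y})W_{S_s}\,\varphi}
  \nonumber\\
  &&+\frac1q\sum_y\av{g\,(\varphi-\varphi^{i,y})W_{S_n}},
  \label{eq:exchange}
\end{eqnarray}
where $n$, $K_s$ and $S_s$ depend on $y$. The second identity restores suspended clauses. If $S=\{K_1,\dots,K_n\}$, telescoping gives
\begin{equation}
  W_S=W+(1-z)\sum_{s=1}^n\chi_{K_s}W_{\{K_s,\dots,K_n\}}.
  \label{eq:restore}
\end{equation}

For constant $\varphi$, each correction in these identities contains the indicator of a rare event. We iterate them, starting from a {\em root} $(g,\Lambda,S)$. Here $\Lambda$ is a non-empty set of variables, and $g$ is a function of these variables with $|g|\leq1$. We consider two cases, both with $L\geq1$.

{\em Case I.} The system is any $(D,L)$-system satisfying \eref{eq:strong}. We put $\kappa=800(DL)^2\rme^{-L}$ and call every integer $t\geq0$ {\em admissible}.

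{\em Case II.} We have $q\geq3$, and the system consists of some of the clauses $K_{j,c}$ of a graph of maximum degree at most $\Delta$, all with centres of degree at least $\delta$. The parameters $D,L$ are those of \eref{eq:palette}, and $\rme^L\geq20000\,DL$. We put $\kappa=5200\,DL\,\rme^{-L}$. Distances from the root are measured from $\Lambda$ and the vertices of the clauses in $S$. We call $t$ {\em admissible} if every set of at most $D^2t$ vertices within distance $4t$ of the root is sparse.

In both cases $L\geq3$, $\kappa\leq1/2$, and $t=0$ is admissible. Condition \eref{eq:weak-graph} implies the inequality of case II, since its right-hand side is at most $16\ln D$ and $\rme^{14}>20000\cdot16$.

\begin{proposition}
\label{prop}
In either case, let $|z|\leq1$ and $B=\rme^{|\Lambda|+|S|}$. There is a tree with root $(g,\Lambda,S)$, whose nodes $\gamma$ carry triples $(g_\gamma,\Lambda_\gamma,S_\gamma)$, with the following properties. We write $|\gamma|$ for the depth of $\gamma$ and $\sigma_t=\sum_{|\gamma|<t}\av{g_\gamma}$.

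(a) For every $t$ and every function $\varphi$,
\begin{equation}
  \av{gW_S\,\varphi}=\sigma_t\av{W\varphi}
  +\sum_{|\gamma|=t}\av{g_\gamma W_{S_\gamma}\varphi}
  +\sum_{|\gamma|<t}\Gamma_\gamma(\varphi),
  \label{eq:expansion}
\end{equation}
where $\Gamma_\gamma(\varphi)=0$ for constant $\varphi$. Let $\hat S_\gamma$ consist of $S_\gamma$ and all clauses involving a variable of $\Lambda_\gamma$. At $z=0$,
\begin{equation}
  |\Gamma_\gamma(\varphi)|\leq\frac1q\sum_{i\in\Lambda_\gamma}\sum_y
  \av{|\varphi-\varphi^{i,y}|\,W_{\hat S_\gamma}}.
  \label{eq:gradient}
\end{equation}

(b) If $t$ is admissible, then
\begin{eqnarray}
  \sum_{|\gamma|=t}\av{|g_\gamma|}\leq B\kappa^t,
  \label{eq:complex}\\
  \sum_{|\gamma|=t}\av{|g_\gamma|W_{S_\gamma}}\leq2B\kappa^tZ
  \qquad\mbox{for }z\in[0,1].
  \label{eq:real}
\end{eqnarray}

(c) The tree is built using arbitrary orderings of the variables and of the clauses. In case II, the nodes of depth at most $t$ depend only on the part of the system within distance $4t$ of the root, with its orderings.

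(d) Suppose that $q$, $D$, $L$, the clause sizes and $|\Lambda|+|S|$ are bounded. For $t\geq1$ there are $\rme^{O(t)}$ nodes of depth at most $t$, each with $|\Lambda_\gamma|+|S_\gamma|=O(t)$. For $g=1$ and $z=0$ they can be computed in time $\rme^{O(t)}N^{O(1)}$.
\end{proposition}

The tree is constructed in \ref{app:construction}, and part (b) is proved in \ref{app:convergence}. We record two consequences for $z\in[0,1]$. Taking $t=0$, $g=1$ and $|\Lambda|=1$ gives
\begin{equation}
  \av{W_S}\leq2\rme^{1+|S|}Z.
  \label{eq:apriori}
\end{equation}
In particular $Z>0$, as one sees by suspending all the clauses. Taking $\varphi=1$ gives, for admissible $t$,
\begin{equation}
  \left|\frac{\av{gW_S}}{Z}-\sigma_t\right|\leq2B\kappa^t.
  \label{eq:local}
\end{equation}

\section{Counting and sampling algorithms}
\label{sec:algorithms}

In this section we prove theorem~\ref{thm:easy}, using case I. Take $g=\varphi=1$ and suspend all the clauses. Since $|W_{S_\gamma}|\leq1$, equations \eref{eq:expansion} and \eref{eq:complex} give $|1-\sigma_tZ|\leq B2^{-t}$ for every $t$. Hence $Z\neq0$ on the closed unit disc.

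In the rest of the section $z=0$. List the clauses as $K_1,K_2,\dots$; there are at most $qDN$ of them. Let $\Omega_n$ be the set of solutions of the first $n$ clauses, and let $\mu_n$ be the uniform distribution on $\Omega_n$. We apply the proposition to the system of the first $n$ clauses, with $g=1$, $S=\{K_n\}$, and $\Lambda$ consisting of one variable of $K_n$. Thus $B=\rme^2$.

By \eref{eq:local},
\begin{equation}
  \left|\frac{|\Omega_{n-1}|}{|\Omega_n|}-\sigma_t\right|\leq2\rme^2\kappa^t.
  \label{eq:ratio}
\end{equation}
These ratios are at least $1$, and $|\Omega_0|=q^N$. Depth $t=\log_2(N/\varepsilon)+O(1)$ therefore gives the number of solutions within a factor $1\pm\varepsilon$. By part (d) the running time is polynomial, which proves (i).

For sampling, we construct a Markov chain that carries $\mu_{n-1}$ approximately to $\mu_n$. Define the set of near-solutions
\[
  \Omega=\bigcup_{|\gamma|<t}\{x:W_{\hat S_\gamma}(x)=1\}.
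\]
It contains $\Omega_{n-1}$, and membership can be tested in time $\rme^{O(t)}N^{O(1)}$. By part (d) and \eref{eq:apriori}, we have $|\Omega|\leq Q|\Omega_n|$ for a known integer $Q=\rme^{O(t)}$. Let $\pi$ be the distribution with relative weight $1$ on each point of $\Omega_n$ and $\theta=2^{-t}/Q$ on each other point of $\Omega$. Its total variation distance from $\mu_n$ is at most $2^{-t}$.

Let $P$ be the lazy Metropolis chain for $\pi$ that proposes a uniform colour at a uniform variable. If $x,x'\in\Omega$ differ in one variable, then
\begin{equation}
  \pi(x)P(x,x')\geq\frac{\theta}{4qN|\Omega_n|}.
  \label{eq:conductance}
\end{equation}
We do not need this chain to be irreducible. Fix $\psi:\Omega\to[0,1]$ and a number of steps $\nu$. Put $\varphi=P^\nu\psi-\mu_n(P^\nu\psi)$ on $\Omega$, and $\varphi=0$ elsewhere. Then $|\varphi|\leq1$ and $\av{W\varphi}=0$. Since $P$ is reversible with spectrum in $[0,1]$,
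\[
  \frac12\sum_{x,x'}\pi(x)P(x,x')[\varphi(x)-\varphi(x')]^2
  \leq\max_{0\leq\lambda\leq1}(1-\lambda)\lambda^{2\nu}\leq\frac{1}{2\nu}.
\]
For $|\gamma|<t$ and $i\in\Lambda_\gamma$, the set $\{W_{\hat S_\gamma}=1\}$ lies in $\Omega$ and is invariant under changes of $x_i$. The Cauchy--Schwarz inequality and \eref{eq:conductance} thus give
\[
  \frac1Z\av{|\varphi-\varphi^{i,y}|\,W_{\hat S_\gamma}}
  \leq\left(\frac{4qNQ}{\theta\nu}\right)^{1/2}.
\]
The left-hand side of \eref{eq:expansion}, divided by $Z$, equals $\mu_{n-1}(\varphi)|\Omega_{n-1}|/|\Omega_n|$. Using \eref{eq:gradient}, \eref{eq:real} and part (d), we obtain
\begin{equation}
  |\mu_{n-1}(P^\nu\psi)-\mu_n(P^\nu\psi)|
  \leq2\rme^2\,2^{-t}+\rme^{O(t)}\sqrt{N/\nu}.
\end{equation}
Moreover $|\mu_n(P^\nu\psi)-\mu_n(\psi)|\leq2\cdot2^{-t}$, because $\pi$ is stationary. For a suitable $\nu=N\rme^{O(t)}$, the distance between $\mu_{n-1}P^\nu$ and $\mu_n$ is therefore at most $20\cdot2^{-t}$.

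The sampler draws from $\mu_0$ and runs these chains for $n=1,2,\dots$ in turn. A configuration outside the current set $\Omega$ is left unchanged. The errors add up over at most $qDN$ stages, so $t=\log_2(N/\varepsilon)+O(1)$ suffices. This proves (ii).

We shall need one more consequence of \eref{eq:ratio}, which holds without any bound on $q$ or on the clause sizes. For the root used here, the construction of \ref{app:construction} gives at most one child with a non-zero function, and that function lies between $0$ and $\chi_{K_n}$. Hence $\sigma_2\leq1+\rme^{-L}$. For $D\leq2$ and $L\to\infty$ we have $\kappa^2=o(\rme^{-L})$. A $(2,L)$-system of $n$ clauses therefore satisfies
\begin{equation}
  Z(0)\geq\exp\left[-(1+o(1))\,n\,\rme^{-L}\right],
  \label{eq:lower}
\end{equation}
where the error term depends only on $L$.

\section{Entropy and Belief Propagation}
\label{sec:bp}

In this section we prove theorem~\ref{thm:bp}, using case II. We first check that the BP equations do not degenerate for $z\in[0,1]$. By colour symmetry, each message takes one value for equal colours and another for different colours. The second value is at least as large as the first, because setting $x_j=x_i$ cannot decrease $\eta(x_i,x_{\partial i})$. It is therefore at least $q^{-2}$. Since $\delta\geq q-1$, each cluster has a colouring with $\eta=0$ in which all the neighbours differ from the centre. Hence $Z_i$, $Z_{ij}$ and the normalisation of \eref{eq:bp} are all at least $q^{-2\Delta}$.

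Consider the tree of non-backtracking walks of length at most $r+1$ that start at $j$ and first step to $i$. Impose the clauses centred at depths $1,\dots,r$. By induction, the message $m_{i\to j}$ after $r$ iterations is the Boltzmann marginal on the first edge of this tree. This system falls under case II, and every $t$ is admissible. The systems for $r$ and for $r'>r$ agree up to depth $r$. By part (c), with matching orderings, they have the same $\sigma_t$ for some $t=r/4-O(1)$, when $g$ is the indicator of a pair of colours on the first edge and $S=\emptyset$. By \eref{eq:local}, the two messages differ by $O(2^{-r/4})$. The limit is a fixed point, since the normalisations are bounded away from zero. This proves (i).

Similarly, the cluster distribution after $r'$ iterations is the marginal at the root of the tree of non-backtracking walks from $i$, with clauses centred at depths $0,\dots,r'$. Suppose that the ball of radius $r$ around $i$ induces a tree, and that $r'\geq r\geq2$. Take $\Lambda=\{i\}\cup\partial i$ and $S=\emptyset$. Then $t=\lfloor(r-2)/4\rfloor$ is admissible both in $G$ and in the tree, and the two systems have the same $\sigma_t$. Applying \eref{eq:local} to both and letting $r'\to\infty$ proves (ii).

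For (iii) we integrate over the temperature, as in~\cite{DM}. On the trees above, \eref{eq:complex} holds for all $t$ and all complex $|z|\leq1$. As in section~\ref{sec:algorithms}, it implies $Z\neq0$, and also $|\av{gW}/Z-\sigma_t|\leq2B2^{-t}$. The tree marginals are thus analytic in the unit disc and converge uniformly on its closure. It follows that the fixed point is continuous on $[0,1]$ and smooth on $(0,1)$.

At a fixed point, the derivatives of $\ln Z_i$ and of $\ln Z_{ij}$ with respect to $m_{j\to i}(x_j,x_i)$ both equal $m_{i\to j}(x_i,x_j)/Z_{ij}$. Hence $\ln Z_{\rm B}$ is stationary in the messages, and
\begin{equation}
  \frac{\rmd\ln Z_{\rm B}}{\rmd z}=\frac1z\sum_i\sum_{x_i,x_{\partial i}}
  \eta(x_i,x_{\partial i})\,p_{i,\partial i}(x_i,x_{\partial i}).
  \label{eq:derivative}
\end{equation}
The derivative of $\ln Z$ is given by the same formula with the true marginals. By (ii), the two derivatives differ by $o(N)$ for each $z\in(0,1)$. Both are $O(N)$ uniformly in $z$. For \eref{eq:derivative}, this follows from \eref{eq:cluster} and the lower bound on $Z_i$. For the true derivative, which equals $\sum_K\av{\chi_KW_{\{K\}}}/Z$, it follows from \eref{eq:apriori}. Finally, $Z_{\rm B}=q^NZ=q^N$ at $z=1$. Dominated convergence proves (iii).

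As for (iv), the algorithms of section~\ref{sec:algorithms} only require the depth $t=\log_2(N/\varepsilon)+O(1)$ to be admissible. This holds if $D^2t\leq\zeta N$. Otherwise $N=O(t)$, and exhaustive enumeration takes time polynomial in $N/\varepsilon$. The proof of theorem~\ref{thm:bp} is complete.

Uniformly random graphs with prescribed bounded degrees are locally tree-like with high probability. They also satisfy the hypothesis of (iv) with high probability for small $\zeta$, since the expected number of non-sparse sets of size $n\leq\zeta N$ is at most $[O(1)(n/N)^{1/20}]^n$. This applies to the linear ensemble of~\cite{PPM}, whose degrees are the integers nearest to the mean degree. Under \eref{eq:weak-graph}, its entropy per vertex is therefore asymptotically that of the paramagnetic BP solution, as predicted there.

\section{Hardness beyond the threshold}
\label{sec:hard}

In this section we prove theorem~\ref{thm:hard}. We use two known facts.

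First, there is an absolute $\varepsilon_0>0$ for which it is NP-hard, given a cubic graph and a number $k$, to distinguish whether its minimum vertex cover has size at most $k$ or more than $(1+\varepsilon_0)k$~\cite{AK,CC}.

Second, for independent uniform colours, the truth values of the literals are negatively associated~\cite{JP,DR}. In particular, if several events are increasing in these truth values and depend on disjoint sets of literals, then the probability that all of them occur is at most the product of their probabilities.

Write $d=6b+r$ with $0\leq r\leq5$. Let $H$ be a cubic graph on $n$ vertices, and let $\tau\geq n/2$ be the size of its minimum vertex cover. To each vertex of $H$ assign $2b$ disjoint {\em groups} of $3b$ vertices. For each edge $uv$ of $H$, and each pair formed by a group of $u$ and a group of $v$, add a {\em checker} adjacent to all the vertices of the two groups. The resulting graph is $6b$-regular and has $12b^2n$ vertices. Take $r+1$ copies of it, called {\em layers}, and join the copies of each vertex into a clique, called its {\em fibre}. This gives a $d$-regular graph $G$ with $N=12(r+1)b^2n$.

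Let $\lambda=(1-1/q)^{3b}$ be the probability that a group misses a given colour, and put $M=2b\lambda$. Below, $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in $H$ and in $d,q$ satisfying \eref{eq:hard}. That condition implies $d\geq\rme^{C_0}$ and $q\geq d/(2\ln d)$. Hence $\ln(1/\lambda)=d/(2q)+o(1)$, and
\[
  \lambda\leq(1+o(1))\,\rme^{-C_0/2},\qquad
  M\geq(1/3-o(1))\,\rme^{C_0/2}.
\]
Thus $\lambda$, $1/M$ and $1/q$ are all $o(1)$. We claim that
\begin{equation}
  \ln Z(0)=-(1+o(1))\,(r+1)\,qM\tau.
  \label{eq:cover}
\end{equation}

For the lower bound, fix a minimum vertex cover. A colouring is a palette-colouring if two events occur in each layer. The first is that every group of a vertex in the cover contains all the colours. The second is that, for every group, the $6b$ checkers adjacent to it contain all the colours. These $2(r+1)$ events are independent. The first is a system of $2bq\tau$ clauses, each violated with probability $\lambda$, with $D=1$. The second is a system of $2bqn$ clauses, each violated with probability $\lambda^2$, with $D=2$. By \eref{eq:lower},
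\[
  \ln Z(0)\geq-(1+o(1))(r+1)qM(\tau+\lambda n).
\]
This is the required bound, and it shows that $G$ has palette-colourings.

For the upper bound, let $Y_{\ell,c,v}$ be the number of groups of $v$ in layer $\ell$ that miss colour $c$. It is binomial with mean $M$, so the Chernoff bound gives
\begin{equation}
  \Pr[Y_{\ell,c,v}\leq M^{2/3}]\leq\rme^{-M}(\rme M^{1/3})^{M^{2/3}}
  =\rme^{-(1-o(1))M}.
  \label{eq:chernoff}
\end{equation}
Each colouring defines the sets $U_{\ell,c}=\{v:Y_{\ell,c,v}\leq M^{2/3}\}$. For a set $U$ of vertices of $H$, let $e(U)$ be the number of edges with no endpoint in $U$. Adding one endpoint of each such edge gives a vertex cover, so $|U|+e(U)\geq\tau$.

Fix values for all the sets $U_{\ell,c}$. The events in \eref{eq:chernoff} are increasing and depend on disjoint sets of literals. The probability that the groups produce the chosen sets is therefore at most $\exp[-(1-o(1))M\sum_{\ell,c}|U_{\ell,c}|]$.

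Condition on such a colouring of the groups. Each edge counted by $e(U_{\ell,c})$ gives more than $M^{4/3}$ checkers of layer $\ell$ whose two groups both miss $c$. In a palette-colouring, the fibre of each of these checkers must contain $c$. A fibre meets at most six layers, so there are at least $\frac16M^{4/3}\sum_{\ell,c}e(U_{\ell,c})$ distinct requirements of this form. Each has probability at most $6/q\leq1/\rme$, and negative association applies to them as well. Since $M^{1/3}\geq6$ for large $C_0$, the probability of a palette-colouring with the chosen sets is at most
\begin{equation}
  \exp\Big[-(1-o(1))\,M\sum_{\ell,c}\big(|U_{\ell,c}|+e(U_{\ell,c})\big)\Big].
  \label{eq:sets}
\end{equation}
The number of choices for the sets is $2^{(r+1)qn}=\exp[o(1)(r+1)qM\tau]$. Summing over them proves \eref{eq:cover}.

Now choose $C_0$ so that all the $o(1)$ terms are small compared with $\varepsilon_0$. An additive error $\xi N$ in $\ln Z(0)$ changes the estimate of $\tau$ given by \eref{eq:cover} by at most $24\xi b^2\tau/(qM)$. For small $\xi$, such an approximation decides the gap problem for vertex cover. This proves the statement on counting.

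Finally, by \eref{eq:cover} and \eref{eq:sets}, the fraction of palette-colourings in which $|U_{\ell,c}|+e(U_{\ell,c})>(1+\varepsilon_0)\tau$ for every $\ell$ and $c$ is at most
\[
  \exp[-(\varepsilon_0-o(1))(r+1)qM\tau]\leq1/4.
\]
A sampler with error at most $1/2$ would thus produce a vertex cover of size at most $(1+\varepsilon_0)\tau$ with probability at least $1/4$. This would imply $\mathrm{NP}=\mathrm{RP}$, and theorem~\ref{thm:hard} follows.

\section{Summary and conclusions}

We have located, to leading order in the degree, the point at which the entropy of palette-colouring on regular graphs ceases to be efficiently computable. Solutions exist and can be found when $d/q$ exceeds $(1+o(1))\ln d$, whereas approximate counting and sampling on arbitrary $d$-regular graphs have their threshold at $d/q=2\ln d+O(\ln\ln d)$. The hard instances contain many short loops. On locally tree-like graphs, and for $q\geq3$, pairwise BP gives the correct entropy down to $d/q=\ln d+\ln\ln d+O(1)$, and it converges exponentially fast.

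Some questions remain open. Theorems~\ref{thm:easy} and~\ref{thm:hard} leave a gap of $2\ln\ln d+O(1)$ in $d/q$. The exponents of our running times depend on $d$ and $q$. Theorem~\ref{thm:bp} does not reach the small degrees simulated in~\cite{PPM}, nor the cut-Poissonian ensemble, whose degrees are unbounded. We have also not analysed decimation, since fixing colours can destroy the lower bound on the clause masses.

\appendix

\section{Construction of the expansion}
\label{app:construction}

In this appendix we build the tree of proposition~\ref{prop} and prove parts (a), (c) and (d). Given a set $R$ of literals, call a clause $K$ {\em heavy} if $|K\cap R|>|K|/L$. A node is a tuple $\gamma=(g,S,T,R,u)$, where $R\subseteq T$ are sets of literals and $u$ is a variable, such that:

(N1) $T$ contains all $q$ literals on $u$, and $R$ contains none of them;

(N2) $g$ depends only on the truth values of the literals in $T$, and vanishes unless $\chi_R=1$;

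(N3) no clause outside $S$ is heavy.

We let $\Lambda_\gamma$ be the set of variables occurring in $T$. At the root, $T$ consists of all the literals on $\Lambda$, $R$ is empty, and $u$ is the first variable of $\Lambda$.

To define the children of a node, list its variables as $i_1=u,i_2,i_3,\dots$. Let $T_a$ be the set of literals of $T$ on $i_a$, and define $T_{>a}$, $T_{\leq a}$, $R_a$ and $R_{>a}$ similarly. Put $g_1=g$ and $g_{a+1}=\av{g_a}_{i_a}$, so that
\begin{equation}
  g=\av{g}+\sum_a(g_a-\av{g_a}_{i_a}).
  \label{eq:martingale}
\end{equation}
Insert this into $\av{gW_S\varphi}$. Apply \eref{eq:exchange} to each difference and \eref{eq:restore} to the constant term. The corrections give two kinds of children, each with a distinguished {\em new clause} $K$.

An {\em exchange child} is specified by an index $a$, a colour $y$ and a clause $K=K_s$ in \eref{eq:exchange}, where $i=i_a$. It has
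\[
  g'=\frac{z-1}{q}\,\chi_K\,(g_a-g_a^{i,y}),\qquad S'=S_s,\qquad u'=i.
\]
The set $T'$ consists of $T_{>a}$, $K$ and all the literals on $i$. The set $R'$ consists of $R_{>a}$ and the literals of $K$ not on $i$.

A {\em restoration child} is specified by an index $s$ in \eref{eq:restore}. With $K=K_s$, it has
\[
  g'=(1-z)\av{g}\chi_K,\qquad S'=\{K_s,\dots,K_n\}.
\]
Here $u'$ is the first variable of $K$. The set $T'$ consists of $K$ and all the literals on $u'$, and $R'$ consists of the literals of $K$ not on $u'$.

In both cases $K\in S'$, and (N1) and (N2) hold. To enforce (N3), we {\em absorb} every clause $K'\notin S'$ that is heavy for $R'$. This means multiplying $g'$ by $w_{K'}$, adding $K'$ to $S'$, and adding its literals to $T'$. Absorption preserves $g'W_{S'}$, as well as (N1) and (N2). We have thus obtained
\begin{equation}
  \av{gW_S\varphi}=\av{g}\av{W\varphi}
  +\sum_{\rm children}\av{g'W_{S'}\varphi}+\Gamma_\gamma(\varphi),
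  \label{eq:step}
\end{equation}
where $\Gamma_\gamma(\varphi)$ is the sum over $a$ of the last term of \eref{eq:exchange}, taken with $g_a$ and $i_a$. Iteration gives \eref{eq:expansion}. At $z=0$, the bound $|g|\leq1$ passes from a node to its children, and the weight $W_{S_n}$ in \eref{eq:exchange} is at most $W_{\hat S_\gamma}$. This gives \eref{eq:gradient} and proves (a).

In case II, any two vertices of a clause are at distance at most $2$. Before absorption, the vertices of $T'$ and of the clauses in $S'$ are within distance $2$ of the corresponding vertices of the parent. Absorption adds at most $2$ to this distance. This proves (c).

For (d), observe that a clause absorbed in a child must share a literal with the new clause. For an exchange child this follows from (N3) for the parent, and for a restoration child from $R'\subseteq K$. So each step absorbs $O(1)$ clauses. A child of index $a$, or $s$, therefore has a value of $|\Lambda_\gamma|+|S_\gamma|$ at most that of its parent, minus the index, plus $O(1)$. Along a path of length $t$, this quantity stays $O(t)$, and the sum of the indices is $O(t)$. There are $2^{O(t)}$ sequences of positive integers with such a sum, and each index corresponds to at most $qD+1$ children. Hence there are $\rme^{O(t)}$ nodes. For $g=1$ and $z=0$, each function $g_\gamma$ is a table on $O(t)$ variables, with rational entries of denominator $q^{O(t)}$. This proves (d).

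\section{Convergence of the expansion}
\label{app:convergence}

In this appendix we prove part (b). For a node $\gamma$, let $h(c)$ be the maximum of $|g|$ over the configurations with $x_u=c$. Define
\begin{equation}
  \|\gamma\|=\av{h(x_u)}\av{\chi_R},\qquad
  \Psi(\gamma)=\frac{\omega(T)+|S|/D}{A},
\end{equation}
where $A=2DL^2$ in case I and $A=13L$ in case II. In both cases $A\geq2L$ and $\kappa=400AD\rme^{-L}$. By (N1) and (N2), $\av{|g|}\leq\|\gamma\|$. Absorption does not increase $\|\gamma\|$, since $|w_K|\leq1$.

Along the path from the root to $\gamma$, let $V(\gamma)$ be the total mass of the new clauses. Let $C(\gamma)$ be the total increase of $\Psi$ caused by enforcing (N3). We use the potential
\begin{equation}
  \Phi(\gamma)=\Psi(\gamma)+V(\gamma)/L-C(\gamma).
\end{equation}
At the root, $\|\gamma\|\rme^{\Phi(\gamma)}\leq B$. We show first that the sum of $\|\gamma\|\rme^{\Phi(\gamma)}$ contracts from one generation to the next, and then that $\Phi\geq0$ up to every admissible depth.

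\subsection*{Contraction}

We claim that every node satisfies
\begin{equation}
  \sum_{{\rm children}\ \gamma'}\|\gamma'\|\rme^{\Phi(\gamma')}
  \leq\kappa\,\|\gamma\|\rme^{\Phi(\gamma)}.
  \label{eq:contraction}
\end{equation}
If $\|\gamma\|=0$, all the functions involved vanish. Otherwise fix $a$ and put $i=i_a$. Averaging the inequality $|g|\leq h(x_u)\chi_R$ over the first $a-1$ variables gives
\[
  |g_a|\leq\|\gamma\|\,\rho(x_i)\,\frac{\chi_{R_{>a}}}{\av{\chi_{R_{>a}}}},
\]
where $\rho=h/\av{h}$ for $a=1$ and $\rho=\chi_{R_a}/\av{\chi_{R_a}}$ for $a>1$. Let $I(c)$ be the indicator of $(i,c)\in T_a$. We have $\av{\rho}=1$ and
\[
  \av{\rho I}\leq\av{I}\leq\omega(T_a).
\]
The first inequality holds for $a=1$ because $I=1$. For $a>1$ it reads $(|T_a|-|R_a|)/(q-|R_a|)\leq|T_a|/q$.

By (N2), the difference $g_a-g_a^{i,y}$ vanishes unless $I(x_i)=1$ or $I(y)=1$. Therefore
\[
  |g_a-g_a^{i,y}|\leq\|\gamma\|\,[\rho(x_i)+\rho(y)]\,[I(x_i)+I(y)]\,
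  \frac{\chi_{R_{>a}}}{\av{\chi_{R_{>a}}}}.
\]
Let $b_a(y)$ be $1/q$ times the average over $x_i$ of the product of the two brackets. Then $\sum_yb_a(y)=2\av{\rho I}+2\av{I}\leq4\omega(T_a)$. Thus a variable is charged only for the mass of its literals in $T$.

The new clause $K$ of an exchange child is not heavy for $R$, by (N3). Each additional false literal multiplies the probability of $\chi=1$ by at most $1-1/q$. Hence
\[
  \frac{\av{\chi_{R'}}}{\av{\chi_{R_{>a}}}}\leq(1-1/q)^{|K\setminus R|-1}
  \leq2\,\rme^{-\omega(K)(1-1/L)}.
\]
Since $|z-1|\leq2$, we obtain
\begin{equation}
  \|\gamma'\|\leq4\,b_a(y)\,\rme^{-\omega(K)(1-1/L)}\|\gamma\|.
  \label{eq:size}
\end{equation}
Before absorption, $T'$ has lost $T_{\leq a}$ and gained mass at most $\omega(K)+2$, while $S'$ has gained at most $D$ clauses. Absorption does not change $\Phi$. Using $\omega(K)\geq L\geq3$ and $A\geq2L$, we find
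\begin{equation}
  \Phi(\gamma')-\Phi(\gamma)
  \leq\frac{\omega(K)+3-\omega(T_{\leq a})}{A}+\frac{\omega(K)}{L}
  \leq\frac{2\omega(K)}{L}-\frac{\omega(T_{\leq a})}{A}.
  \label{eq:potential}
\end{equation}
There are at most $D$ clauses $K$ for each pair $(a,y)$, and $\rme^{-\omega(K)(1-3/L)}\leq\rme^{3-L}$. By \eref{eq:size} and \eref{eq:potential}, the contribution of the exchange children to \eref{eq:contraction}, divided by $\|\gamma\|\rme^{\Phi(\gamma)}$, is at most
\[
  16D\rme^{3-L}\sum_a\omega(T_a)\,\rme^{-\omega(T_{\leq a})/A}
  \leq16D\rme^{3-L}\int_0^\infty\rme^{-v/A}\,\rmd v=16AD\rme^{3-L}.
\]

The restoration child of index $s$ has $\|\gamma'\|\leq2\rme^{-\omega(K)}\|\gamma\|$. Before absorption, it has $s-1$ fewer suspended clauses than its parent. The computation in \eref{eq:potential} then gives $\Phi(\gamma')-\Phi(\gamma)\leq2\omega(K)/L-s/(AD)$. These children contribute at most
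\[
  2\rme^{3-L}\sum_{s\geq1}\rme^{-s/(AD)}\leq2AD\rme^{3-L}.
\]
Since $18\rme^3<400$, the claim \eref{eq:contraction} follows.

\subsection*{Cost of the heavy clauses}

Cut the path from the root to a node into {\em stretches}, starting a new stretch at each restoration child. Within a stretch, $S$ only grows, so each clause is absorbed at most once. Also, $R$ is contained in the union of the new clauses of the stretch. Each literal belongs to at most $D$ clauses. Hence the sum of $\omega(K\cap R)$ over all the absorptions along the path, with $R$ taken at the time of absorption, is at most $DV$. Each term exceeds $\omega(K)/L\geq1$. It follows that
\begin{equation}
  \sum_{\rm absorbed}1\leq DV,\qquad\sum_{\rm absorbed}\omega(K)\leq DLV.
  \label{eq:heavy}
\end{equation}
Absorbing $K$ raises $\Psi$ by at most $2\omega(K)/A$. In case I we therefore have $C\leq2DLV/A=V/L$.

In case II, consider a path of length $n\leq t$, where $t$ is admissible. Fix a stretch and a colour $c$. Let $J$ and $J'$ be the sets of centres of the new clauses and of the absorbed clauses of colour $c$ in this stretch. They are disjoint, because a clause of either kind remains suspended until the stretch ends.

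For $j\in J'$, let $n_j=|K_{j,c}\cap R|$ at the time of absorption. Then $n_j>(\delta+1)/L=q$, so $n_j\geq4$. We can choose $n_j-1$ neighbours of $j$, each of which lies in $J$ or is adjacent to $J$. Let $U$ be the set of all the chosen vertices outside $J\cup J'$, so that $|U|\leq\sum_j(n_j-1)$. Each vertex of $U$ has a neighbour in $J$ and one in $J'$.

The set $J\cup J'\cup U$ lies within distance $2$ of $J$, so it has at most $D^2t$ vertices. It also lies within distance $4t$ of the root, and is therefore sparse. Summing the degrees in the subgraph that it induces gives
\[
  \sum_{j\in J'}(n_j-1)+2|U|\leq\frac{21}{10}\,(|J|+|J'|+|U|).
\]
With the bound on $|U|$, this yields $\sum_j(9n_j-30)\leq21|J|$. Since $9n_j-30\geq3n_j/2$ for $n_j\geq4$, we obtain $\sum_jn_j\leq14|J|$.

Now sum over colours and stretches, using $\omega(K_{j,c})\leq Ln_j\ln(3/2)$ and $nL\leq V$. The absorbed clauses have total mass at most $14\ln(3/2)\,nL\leq6V$. Thus
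\begin{equation}
  C\leq12V/A\leq V/L.
  \label{eq:sparse-cost}
\end{equation}

In both cases $\Phi\geq0$ up to every admissible depth $t$. By \eref{eq:contraction}, we get $\sum_{|\gamma|=t}\|\gamma\|\leq B\kappa^t$, which proves \eref{eq:complex}.

\subsection*{Remainder at real temperature}

Finally, let $z\in[0,1]$ and let $t$ be admissible. Keep the tree up to depth $t$, and continue it below that depth with two changes. Before expanding a node, replace $g$ by $|g|$, which preserves (N1)--(N3) and $\|\gamma\|$. To enforce (N3) in a child, simply {\em drop} the heavy clauses, that is, add them to $S'$ without changing $g'$ or $T'$. Dropping a clause can only increase $W_{S'}$. At every node of depth at least $t$, equation \eref{eq:step} with $\varphi=1$ therefore gives
\begin{equation}
  \av{|g|W_S}\leq\|\gamma\|Z+\sum_{\rm children}\av{|g'|W_{S'}}.
  \label{eq:drop}
\end{equation}

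The proof of \eref{eq:contraction} is unchanged, and \eref{eq:heavy} holds for the absorbed and dropped clauses together. Dropping a clause raises $\Psi$ by only $1/(AD)$. In case I, the bound $C\leq V/L$ follows as before. In case II, the dropped clauses add at most $V/A$ to \eref{eq:sparse-cost}, so that $C\leq13V/A=V/L$. No sparsity is needed beyond depth $t$.

The modified tree thus satisfies $\sum_{|\gamma|=n}\|\gamma\|\leq B\kappa^n$ for every $n$. Iterate \eref{eq:drop}. The remainder tends to zero, because $\av{|g|W_S}\leq\|\gamma\|$. We conclude that
\[
  \sum_{|\gamma|=t}\av{|g_\gamma|W_{S_\gamma}}
  \leq Z\sum_{n\geq t}B\kappa^n\leq2B\kappa^tZ,
\]
which is \eref{eq:real}.

\end{document}
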